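# Stress Certificates for Unique Localization of Generic Planar Networks from Signed Angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all measured signed angles in a planar network are chained together by common edges, they act as bearings, and rigidity implies uniqueness. For general angle sets the equations are nonlinear and this implication fails. This paper gives sufficient conditions for uniqueness that allow any number of unchained groups of angles. Suppose a network with at least three anchors stays rigid under one unknown measurement offset, and a pencil of its stress matrices is observable from the anchors. We prove that every generic realization is then uniquely localizable. Both hypotheses are rank tests, and we give graphical conditions that imply them. They can hold with just one more angle than there are unknown coordinates, even when no two angles share an edge. With two anchors, we assume tolerance of two offsets and an irreducible stress determinant. A generic shape is then unique unless the angle set has a reciprocal symmetry, in which case there are exactly two shapes. Tolerance of one offset is not enough for this second result.

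## I. Introduction

A localization method can be correct only if the measurements admit a single solution. For distances in generic position this question is well understood. Connelly [1] showed that one stress matrix of maximal rank certifies uniqueness, and Gortler, Healy and Thurston [2] proved the converse. Jackson and Jordán [3] used Connelly's theorem to characterize the graphs with this property in the plane. For bearings in a common frame the equations are linear, so local and global uniqueness coincide [4].

Signed angles need no common frame. Huang and Jing [5] showed that they behave like bearings when the measured set is *angle connected*, meaning that any two edges are linked by a chain of measured angles. They deduced that Laman graphs govern uniqueness in this case. A counterpart for unsigned angles appears in [6]. Angle connectivity is lost, however, when sensing is one-directional, when some nodes are passive, or when sensors compare only certain pairs of neighbors. The edges then fall into several classes, each with its own unknown rotation.

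Less is known in this general situation. The uniqueness results of [7] and [8] concern networks built one vertex at a time or assembled from triangles of known shape. The rank and counting conditions of [9]–[11] concern infinitesimal rigidity, which does not imply uniqueness [7], [9]. In computer vision, the ambiguities are known when every camera sees every landmark [12], and minimal problems with missing data are studied in [13]. To our knowledge, no analogue of Connelly's theorem has been published for general signed angle sets. His proof does not carry over, because a stress imposes nonlinear equations on a competing configuration.

Our contributions are as follows. All concern generic configurations in the plane.

(i) With three or more anchors, we prove uniqueness from one nonsingular stress matrix and an observability test; see Theorem 1. The proof moves the anchors and shows that the length ratios between two competing solutions cannot change.

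(ii) We derive graphical conditions that imply both hypotheses; see Theorem 2. They give uniquely localizable networks with three anchors, $\nu$ followers and $2\nu+1$ angles, in which no proper subset of the followers can be located first.

(iii) With two anchors, we find the exact number of shapes for angle sets that tolerate two offsets and have an irreducible stress determinant; see Theorem 3. Proposition 1 shows that two offsets cannot be replaced by one.

Section II fixes the setting, and Section III develops the properties of stresses. Sections IV–VI contain the three theorems, and Section VII states what remains open. Longer proofs are in the Appendix.

*Notations:* We identify $\mathbb R^2$ with $\mathbb C$. A bar denotes conjugation, and $\top$ denotes transposition without conjugation. Products, quotients and logarithms of vectors are taken entrywise. For edge weights $s$ and an edge set $D$, we write $s(D)=\sum_{e\in D}s_e$.

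## II. Preliminaries

### A. Angle Index Sets and Localizability

The vertex set $\mathcal V=\{1,\dots,n\}$ consists of a set $\mathcal A$ of at least two *anchors* and $\nu\ge1$ *followers*. The corresponding parts of $x\in\mathbb C^n$ are $x_a$ and $x_f$.

An *angle index set* $\mathcal T$ is a set of $m$ triples $(i,j,k)$ of distinct vertices. Their sides $ji$ and $jk$ form a graph $\mathcal G=(\mathcal V,\mathcal E)$. The *angle index graph* [5] has node set $\mathcal E$ and joins the two sides of each triple. Its components are called *classes*. An angle that closes a cycle in this graph is determined by the others, so we assume there are no such cycles.

Let $X\subset\mathbb C^n$ be the set of configurations in which adjacent vertices are distinct and anchors are distinct. Define $\rho:X\to(\mathbb C^*)^m$ by
$$\rho_{ijk}(x)=\frac{x_k-x_j}{x_i-x_j}.$$
The signed angles are the arguments of the entries of $\rho$.

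**Definition 1.** A configuration $p\in X$ is *localizable* if no other $q\in X$ has $q_a=p_a$ and the same signed angles on $\mathcal T$.

With two anchors, this says that the angles determine the shape up to translation, rotation and scaling.

We call $p$ *generic* if its $2n$ real coordinates are algebraically independent over $\mathbb Q$. Almost every configuration is generic. For such $p$, the $2n$ complex coordinates of $(p,\bar p)$ are also algebraically independent, so $(p,\bar p)$ is a generic point of $X\times X$.

Let $C(x)=\partial\log\rho/\partial x_f\in\mathbb C^{m\times\nu}$. The rigidity matrix with the anchors pinned is $R(p)=[\operatorname{Im}C(p),\ \operatorname{Re}C(p)]$. It has the same rank as $[C(p),\ C(\bar p)]$. Put
$$\mathcal U=\{(x,y)\in X\times X:\ \operatorname{rank}[C(x),\ C(y)]=2\nu\}.$$
We call $\mathcal T$ *rigid* if $\mathcal U\neq\varnothing$, that is, if $\operatorname{rank}R(p)=2\nu$ for generic $p$.

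### B. Stresses and Stress Matrices

A vector $s\in\mathbb C^m$ defines edge weights: each triple adds $s_{ijk}$ to the edge $jk$ and subtracts it from the edge $ji$. This identifies $\mathbb C^m$ with the edge weights that sum to zero on every class. The potential
$$\Phi_s(x)=s^\top\log\rho(x)$$
equals $\sum_{ij\in\mathcal E}s_{ij}\log(x_i-x_j)$ up to a locally constant term.

The *complex stresses* of $x$ form the space $N(x)=\{s:s^\top C(x)=0\}$. Its equations are
$$\sum_{j}\frac{s_{ij}}{x_i-x_j}=0\quad\text{for every follower } i. \tag{1}$$
Put $S(x,y)=N(x)\cap N(y)$. The *real stresses* of $p$ form the left kernel of $R(p)$, and they span $S(p,\bar p)$. After division by squared edge lengths, they are the pinned version of the stresses in [9].

The *stress matrix* $\Omega(x,s)$ is the Laplacian of $\mathcal G$ with edge weights $s_{ij}/(x_i-x_j)^2$. It is the negative of the Hessian of $\Phi_s$. Its follower block is $\Omega_{ff}$ and its anchor–follower block is $\Omega_{af}$. The *stress determinant* is
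$$\Delta(x,s)=\det\Omega_{ff}(x,s).$$

### C. Offsets and Redundancy

For $D\subseteq\mathcal E$, define the *offset* $\chi_D\in\mathbb Z^m$ by $s^\top\chi_D=s(D)$. If all edge directions in $D$ are misread by a common angle $\eta$, the measurements change by $\eta\chi_D$.

**Definition 2.** For $k\in\{1,2\}$, a rigid set $\mathcal T$ is *$k$-redundant* if, at generic $p$,
$$\operatorname{rank}[R(p),\chi_1,\dots,\chi_k]=2\nu+k$$
for any $k$ linearly independent offsets $\chi_1,\dots,\chi_k$.

The offsets of single edges span $\mathbb R^m$. Hence $k$-redundancy requires $m\ge2\nu+k$, and 2-redundancy implies 1-redundancy.

## III. Stresses for Signed Angle Rigidity

### A. Redundancy and the Stress Determinant

Definition 2 involves exponentially many offsets. The next two lemmas reduce it to one test.

**Lemma 1.** Let $\Gamma\subset X$ be an irreducible algebraic curve on which $x_a$ is constant, and suppose $s\in N(x)$ for all $x\in\Gamma$. Then, along $\Gamma$, $d\log\rho$ takes values in the span of the offsets $\chi_D$ with $s(D)=0$.

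*Proof:* See Appendix A. ∎

**Lemma 2.** A rigid set $\mathcal T$ is $k$-redundant if and only if, for generic $(x,y)$, the set
$$\{s\in S(x,y):\ \Delta(x,s)=\Delta(y,s)=0\}$$
has codimension at least $k$ in $S(x,y)$.

*Proof:* See Appendix B. ∎

In particular, $\mathcal T$ is 1-redundant exactly when some $p$ with $\operatorname{rank}R(p)=2\nu$ has a real stress with $\Delta(p,s)\ne0$. One such $p$ suffices because the condition is open.

### B. Comparing Two Solutions

The following lemma adapts the tangent space argument of [1], with the anchor positions included among the measurements.

**Lemma 3.** Let $\mathcal T$ be rigid and $p$ generic. Let $q\in X$ have the same anchors and signed angles as $p$. Then there is a biholomorphism $(x,y)\mapsto(x',y')$ between neighborhoods in $\mathcal U$ that takes $(p,\bar p)$ to $(q,\bar q)$ and satisfies
$$x'_a=x_a,\qquad y'_a=y_a,\qquad \frac{\rho(x')}{\rho(y')}=\frac{\rho(x)}{\rho(y)}. \tag{2}$$
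Moreover, $S(x,y)=S(x',y')$, and every $s$ in this space satisfies
$$\frac{\partial\Phi_s}{\partial x_a}(x)=\frac{\partial\Phi_s}{\partial x_a}(x'). \tag{3}$$

*Proof:* The map $\mu(x,y)=(x_a,y_a,\rho(x)/\rho(y))$ is defined over $\mathbb Q$ and is an immersion on $\mathcal U$. The Zariski closure $W$ of its image therefore has dimension $2n$. The point $\mu(p,\bar p)=\mu(q,\bar q)$ has transcendence degree $2n$. So it is a smooth point of $W$, and $(q,\bar q)$ is generic. Thus $\mu$ is a local biholomorphism onto $W$ at both points, which gives (2).

By (2), for any fixed $s$ the functions $\Phi_s(x)-\Phi_s(y)$ and $\Phi_s(x')-\Phi_s(y')$ have the same differential. At a given point, this differential involves only $dx_a$ and $dy_a$ exactly when $s\in S(x,y)$, and also exactly when $s\in S(x',y')$. Comparing the coefficients of $dx_a$ gives (3). ∎

## IV. Network Localization with Three or More Anchors

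### A. The Localizability Certificate

**Definition 3.** The set $\mathcal T$ is *observable* if there are $x\in X$ with $\operatorname{rank}C(x)=\nu$ and a two-dimensional subspace $\Pi\subseteq N(x)$ such that
$$\operatorname{rank}\begin{bmatrix}\Omega_{ff}(x,s)\\ \Omega_{af}(x,s)\end{bmatrix}=\nu\quad\text{for all } s\in\Pi\setminus\{0\}. \tag{4}$$

**Theorem 1.** Let $|\mathcal A|\ge3$. If $\mathcal T$ is 1-redundant and observable, then every generic configuration is localizable.

*Remark 1.* Let $s_0,s_1$ span $\Pi$, with $\Omega_{ff}(s_0)$ invertible. Put
$$A=\Omega_{ff}(s_0)^{-1}\Omega_{ff}(s_1),\qquad B=\Omega_{af}(s_1)-\Omega_{af}(s_0)A.$$
Condition (4) says that no eigenvector of $A$ lies in $\ker B$. By the Hautus test, this is observability of the linear system with state matrix $A$ and output matrix $B$. Each hypothesis of Theorem 1 can therefore be certified at one configuration with polynomially many arithmetic operations. If both hold, almost every choice of configuration and stresses passes the tests.

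### B. Proof of Uniqueness

We need the following connectedness lemma. It is an elementary instance of the principle, due to Hironaka and Matsumura [14], that a neighborhood of a line controls the function field of projective space.

**Lemma 4.** Let $\Lambda$ be a smooth irreducible complex variety and $\pi:\Lambda\to\mathbb P^h$ a morphism. Suppose $\pi$ maps a curve $\ell\subset\Lambda$ isomorphically onto a line and is a submersion at every point of $\ell$. Then the general fiber of $\pi$ is irreducible.

*Proof:* See Appendix C. ∎

*Proof of Theorem 1:* Let $p$ be generic, and let $q$ have the same anchors and signed angles.

*Step 1: the equilibria of a general stress form an irreducible variety.* Allow the anchors to move, and consider the vector bundle
$$\Lambda=\{(x,s):\ \operatorname{rank}C(x)=\nu,\ s\in N(x)\}.$$
It is smooth and irreducible of dimension $m+|\mathcal A|$. Its tangent vectors are the solutions of
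$$C^\top\delta s=\Omega_{ff}\,\delta x_f+\Omega_{af}^\top\,\delta x_a .$$
So the projection $(x,s)\mapsto s$ is a submersion wherever the matrix in (4) has rank $\nu$.

Projectivize in $s$ and apply Lemma 4 to the line $\{x\}\times\mathbb P(\Pi)$ of Definition 3. It follows that, for general $s$, the variety
$$Y_s=\{x:(x,s)\in\Lambda\}$$
is irreducible of dimension $|\mathcal A|$.

*Step 2: the ratio between the two solutions does not depend on the anchors.* Let $\mathcal S$ be the vector bundle over $\mathcal U$ with fibers $S(x,y)$. It has dimension $m+2|\mathcal A|$. The map $\gamma(x,y,s)=(x_a,y_a,s)$ on $\mathcal S$ satisfies
$$\ker d\gamma=\ker\Omega_{ff}(x,s)\oplus\ker\Omega_{ff}(y,s). \tag{5}$$
By Lemma 2, $p$ has a real stress $s^0$ with $\Delta(p,s^0)\neq0$. By conjugation, $\Delta(\bar p,s^0)\ne0$. Hence $\gamma$ provides local coordinates on $\mathcal S$ at $(p,\bar p,s^0)$.

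Fix $y_a=\bar p_a$, and let $(t,s)=(x_a,s)$ range over a small polydisc centered at $(p_a,s^0)$. Lemma 3 gives holomorphic maps $x(t,s)$ and $x'(t,s)$. Both take values in $Y_s$ and have anchors $t$. At the center they equal $p$ and $q$. Put
$$r=\rho(x')/\rho(x),\qquad \psi=s^\top\log r .$$
The follower derivatives of $\Phi_s$ vanish at $x$ and $x'$, and its anchor derivatives there agree by (3). Therefore
$$\frac{\partial\psi}{\partial s}=\log r,\qquad \frac{\partial\psi}{\partial t}=0 .$$
Equality of mixed partial derivatives shows that $r=r(s)$ is independent of $t$.

*Step 3: the ratio equals one.* Take a general $s$ in the polydisc. Let $Y'_s$ be the Zariski closure of $\{(x_a,\rho(x)):x\in Y_s\}$ in $\mathbb C^{\mathcal A}\times(\mathbb C^*)^m$.

The maps $t\mapsto x(t,s)$ and $t\mapsto x'(t,s)$ each parametrize a piece of $Y_s$ of full dimension. By Step 1, both pieces are Zariski dense. Hence $Y'_s$ is invariant under $(t,z)\mapsto(t,r(s)z)$.

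Now $Y'_s$ has dimension $|\mathcal A|$ and dominates $\mathbb C^{\mathcal A}$. Its fiber over a general $t$ is thus a finite nonempty set invariant under multiplication by $r(s)$. So the entries of $r(s)$ are roots of unity. By continuity, the entries of $r(s^0)=\rho(q)/\rho(p)$ have modulus one. They are positive because $p$ and $q$ have the same signed angles. Hence $\rho(q)=\rho(p)$.

Finally, $u=q-p$ vanishes at the anchors and satisfies
$$(u_k-u_j)-\rho_{ijk}(p)(u_i-u_j)=0\quad\text{for all }(i,j,k)\in\mathcal T. \tag{6}$$
Up to row scaling, these equations say $C(p)u_f=0$. Thus $q=p$. ∎

Two signed angles of a nondegenerate triangle fix its shape, so a measured triangle can play the role of the anchors.

**Corollary 1.** Suppose $\mathcal T$ contains two angles of a triangle, and is 1-redundant and observable with that triangle's vertices as anchors. Then $\mathcal T$ determines every generic configuration up to translation, rotation and scaling.

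## V. Graphs for Unique Localization

This section gives conditions on $\mathcal G$ and its classes that imply both hypotheses of Theorem 1.

**Definition 4.** Suppose $\mathcal V$ is partitioned into sets $V_k\ni k$, one for each anchor $k$, and each $V_k$ induces a tree in $\mathcal G$. The set $F$ of all tree edges is an *anchor forest*. For $e\in F$, let $U_e$ be the set of vertices that $e$ separates from the anchor of its tree. An edge $g\ne e$ joining $U_e$ to $V_l\setminus U_e$ receives the *label* $\ell_e(g)=l$. Every other edge, including $e$, has $\ell_e(g)=0$.

Since the trees are induced, a nonzero label always names another tree.

Take two edge-disjoint anchor forests $F_1,F_2$, and choose in every class a *reference edge* outside $F_1\cup F_2$. Write $g^*$ for the reference edge in the class of $g$. Edges that are neither forest edges nor reference edges are *spare*.

**Definition 5.** The *influence graph* has the non-reference edges as nodes. It has an arc $g\to e$ whenever $e\in F_1\cup F_2$ and the labels $\ell_e(g),\ell_e(g^*)$ are not both zero. The unordered pair of these labels is the *type* of the arc.

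**Theorem 2.** Let $|\mathcal A|\ge3$. Suppose the two forests and the reference edges can be chosen so that:

- (G1) the two labels of every arc are different;
- (G2) every forest edge is reachable from a spare edge in the influence graph;
- (G3) every edge of $F_1$ receives arcs of at least two types from nodes outside $F_1$, and no two edges of $F_1$ have the same set of in-neighbors outside $F_1$.

Then $\mathcal T$ is 1-redundant and observable. Consequently, every generic configuration is localizable.

*Proof:* See Appendix D. ∎

**Example 1.** Take three anchors $A_0,A_1,A_2$, indexed modulo 3. Take followers $i\in\mathbb Z_\nu$, where $\nu\ge6$ is a multiple of 3. Follower $i$ measures the angle from $A_i$ to follower $i+1$ and the angle from $A_{i+1}$ to follower $i+2$. In addition, $A_2$ measures the angle from $A_0$ to follower $0$. There are $2\nu+1$ angles, and no two share an edge.

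Let $F_1$ consist of the edges $e_i=(i,A_i)$, and let $F_2$ consist of the edges $e'_i=(i,A_{i+1})$. Each is a union of three induced stars. The reference edges are $(i,i+1)$, $(i,i+2)$ and $(A_2,A_0)$. The only spare edge is $(A_2,0)$.

The only arcs with two nonzero labels are $e'_i\to e_i$, of type $\{A_{i+1},A_{i+2}\}$, and $e_i\to e'_i$, of type $\{A_i,A_{i+2}\}$. This gives (G1). The spare edge points to $e_0$, and there are arcs $e_{i-1}\to e_i\to e'_i$. This gives (G2). Apart from the spare edge, the in-neighbors of $e_i$ outside $F_1$ are $e'_i$ and $e'_{i-2}$, and the second arc has type $\{0,A_{i+1}\}$. This gives (G3).

Every generic realization is therefore localizable. Yet a nonempty proper set $U$ of followers spans, together with the anchors, at most $2|U|-1$ angles. No such set can be located before the others.

## VI. Shape Determination without a Known Triangle

Let $|\mathcal A|=2$ throughout this section. Moving the anchors now only applies a similarity, so the proof of Theorem 1 gives no information. A second redundant angle can take the place of the third anchor.

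**Definition 6.** The set $\mathcal T$ is *irreducible* if, for generic $x$, the polynomial $\Delta(x,\cdot)$ on $N(x)$ is irreducible over $\mathbb C$. It is *reciprocal* if $1/\rho(x)\in\rho(X)$ for generic $x$.

Reciprocity is decided by a linear system of the form (6). For an example, let the vertices consist of observers and disjoint pairs of markers, with every angle subtended by a pair at an observer. Exchanging the markers in every pair inverts $\rho$.

**Theorem 3.** Let $|\mathcal A|=2$, let $\mathcal T$ be 2-redundant and irreducible, and let $p$ be generic. If $\mathcal T$ is not reciprocal, then $p$ is localizable. If $\mathcal T$ is reciprocal, then exactly one other configuration $q$ has the same anchors and signed angles, and $\rho(q)=1/\rho(\bar p)$.

Let $Z$ be the Zariski closure of $\rho(X)$ in $(\mathbb C^*)^m$.

**Lemma 5.** Let $|\mathcal A|=2$, let $\mathcal T$ be rigid, and let $c\in\mathbb R_{>0}^m$. If $Z$ is invariant under $z\mapsto cz$ or under $z\mapsto c/z$, then every entry of $c$ is 1.

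*Proof:* See Appendix E. ∎

The proof below compares two ways of writing a manifold as a sum of two submanifolds. This viewpoint goes back to the double translation manifolds of Lie and Wirtinger.

*Proof of Theorem 3:* Let $q$ have the same anchors and angles as $p$. Apply Lemma 3 with $x_a=p_a$ and $y_a=\bar p_a$ held fixed. For suitable branches of the logarithm,
$$\log\rho(x)-\log\rho(y)=\log\rho(x')-\log\rho(y')$$
gives two charts of one $2\nu$-dimensional manifold $M\subset\mathbb C^m$. Its tangent space is $P\oplus Q=P'\oplus Q'$, where $P,Q,P',Q'$ are the column spaces of $C$ at $x,y,x',y'$.

For $s\in S(x,y)$, the linear function $s^\top$ restricted to $M$ is critical at the corresponding point. Its Hessian $H_s$ there does not depend on the chart. In the first chart it is $-\Omega_{ff}(x,s)\oplus\Omega_{ff}(y,s)$, and it is block diagonal in the second chart too.

By Lemma 2, at each point near the base point we can choose $s_0,s_1$ such that $H_{s_0}$ is nonsingular and $\Delta(x,\cdot),\Delta(y,\cdot)$ have no common nonzero root in their span. The operator $K=H_{s_0}^{-1}H_{s_1}$ preserves $P,Q,P',Q'$, and its spectra on $P$ and $Q$ are disjoint. The projection onto $P$ along $Q$ is therefore a polynomial in $K$, so it preserves $P'$ and $Q'$. Hence
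$$P=(P\cap P')\oplus(P\cap Q'). \tag{7}$$
The two dimensions in (7) are upper semicontinuous and have constant sum, so they are locally constant.

Let $\xi=C(x)u$ and $\zeta=C(x)v$ be local vector fields on $M$ in the first and second summands. Let $\nabla$ denote ordinary differentiation in $\mathbb C^m$. The point $x'$ is constant along $\zeta$, so $\nabla_\zeta\xi\in P'$. Likewise $\nabla_\xi\zeta\in Q'$. Their difference is a Lie bracket of fields tangent to the leaves $y=\text{const}$, so it lies in $P$. By (7), $\nabla_\zeta\xi\in P$. Consequently,
$$0=s^\top\nabla_\zeta\xi=-u^\top\Omega_{ff}(x,s)\,v\quad\text{for every } s\in N(x).$$
If both summands in (7) were nonzero, $\Delta(p,\cdot)$ would factor. Thus $P=P'$ or $P=Q'$. Taking orthogonal complements for $H_{s_0}$ gives $Q=Q'$ or $Q=P'$, respectively.

Now compare components of tangent vectors in the two charts. In the first case, $d\log\rho(x')=d\log\rho(x)$. So $\rho(x')=c\rho(x)$ with $c=\rho(q)/\rho(p)>0$. Lemma 5 gives $c=1$, and (6) gives $q=p$.

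In the second case, $d\log\rho(x')=-d\log\rho(y)$. So $\rho(x')=c/\rho(y)$ with $c=\rho(q)\rho(\bar p)>0$. Lemma 5 gives $\rho(q)=1/\rho(\bar p)$, and $\mathcal T$ is reciprocal. Since $C(q)$ has rank $\nu$, equations (6) at $q$ show that there is only one such $q$.

Conversely, if $\mathcal T$ is reciprocal, such a $q$ exists, and a similarity gives it the anchors of $p$. It has the same angles as $p$. It differs from $p$ because $|\rho_{ijk}(p)|\neq1$. ∎

The next result shows that the hypotheses of Theorem 3 can be met, and that 2-redundancy cannot be weakened to 1-redundancy. The three-camera ambiguity itself is classical [12].

**Proposition 1.** Let each of several cameras measure all signed angles among $b$ beacons, and take two cameras as anchors.

(i) With three cameras and $b\ge9$, the set $\mathcal T$ is 1-redundant, irreducible and not reciprocal. Nevertheless, a nonempty open set of configurations is not localizable.

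(ii) With four cameras and $b$ sufficiently large, $\mathcal T$ is 2-redundant, irreducible and not reciprocal.

*Proof:* See Appendix F. ∎

Adding an isolated third anchor to the network in (i) shows that observability cannot be dropped from Theorem 1.

## VII. Conclusion

We obtained stress certificates for generic uniqueness under signed angle measurements with any number of classes. Three anchors and one redundant angle suffice under the rank conditions of Theorem 1, which follow from the graphical conditions of Theorem 2. With two anchors, Theorem 3 gives the exact number of shapes for irreducible, 2-redundant angle sets.

These conditions are not necessary. For example, the minimal angle-connected sets of [5] determine a shape with no redundancy. A characterization of all generically localizable angle sets is not given here, and neither is a graphical form of Theorem 3. The results also require the anchor positions to be generic, and they do not supply an algorithm for finding the solution.

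## VIII. Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Fix a point of the smooth projective model of $\Gamma$, with order function $\operatorname{ord}$. For an integer $h$, the relation $\operatorname{ord}(x_i-x_j)\ge h$ partitions $\mathcal V$ into clusters. We claim that $s(\mathcal E(U))=0$ for every cluster $U$, where $\mathcal E(U)$ is the set of edges inside $U$.

Suppose $U$ contains at most one anchor. Choose $o\in U$ so that all other vertices of $U$ are followers. Multiply (1) by $x_i-x_o$ and sum over $i\in U\setminus\{o\}$. This gives
$$s(\mathcal E(U))+\sum_{i\in U,\ j\notin U}s_{ij}\frac{x_i-x_o}{x_i-x_j}=0 .$$
Every fraction has positive order, so $s(\mathcal E(U))=0$.

Suppose $U$ contains two anchors. Anchor differences are nonzero constants, so $h\le0$ and $U$ contains all anchors. Choose $o\in U$, multiply (1) by $x_i-x_o$, and sum over $i\notin U$. An edge with both ends outside $U$ contributes $s_{ij}$. An edge with $i\notin U$ and $j\in U$ contributes
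$$s_{ij}\Big(1+\frac{x_j-x_o}{x_i-x_j}\Big),$$
and the fraction again has positive order. Hence $s(\mathcal E\setminus\mathcal E(U))=0$. Since $s(\mathcal E)=0$, the claim follows.

Thus $s(D_h)=0$ for each set $D_h=\{ij\in\mathcal E:\operatorname{ord}(x_i-x_j)\ge h\}$. The vector $\operatorname{ord}\rho$ is a sum of the offsets $\chi_{D_h}$, so it lies in the span $L$ named in the lemma.

This holds at every point of the projective model. For any integer vector $w\perp L$, the monomial $\rho^w$ therefore has no zeros or poles, so it is constant. Since $L$ is a rational subspace, $d\log\rho$ takes values in $L$. ∎

### B. Proof of Lemma 2

Use the bundle $\mathcal S$ and the map $\gamma$ from the proof of Theorem 1. Formula (5) follows directly by differentiating (1).

*Necessity.* Suppose $\mathcal T$ is $k$-redundant but the codimension is less than $k$. Then the common zero set in $\mathcal S$ has an irreducible component $\mathcal Z$ that dominates $\mathcal U$ and has codimension at most $k-1\le1$.

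On $\mathcal Z$, the kernel (5) has dimension at least two. It therefore meets the tangent space of $\mathcal Z$ nontrivially at every smooth point. So the fibers of $\gamma|_{\mathcal Z}$ have positive dimension.

A generic point $(x,y,s)$ of $\mathcal Z$ thus lies on an irreducible curve along which $s$ and the anchors are fixed. By symmetry, assume that $x$ varies on it. Let $L$ be the span of the offsets annihilated by $s$. By Lemma 1 and injectivity of $C$, we have $L\neq0$. If $L=\mathbb C\chi$, then $\chi$ lies in the column space of $C$ along the curve, and by continuity at $x$. This contradicts 1-redundancy.

Hence $s$ annihilates two independent offsets. There are finitely many offsets, so one such pair is annihilated on all of $\mathcal Z$. By $k$-redundancy, these equations have codimension at least $k$ in a generic fiber $S(x,y)$. This is a contradiction.

*Sufficiency.* Suppose independent offsets $\chi_1,\dots,\chi_k$ violate Definition 2 at generic $p$. Consider the real map that sends $p_f$ to its angle vector modulo their span. Near $p$ it has constant rank less than $2\nu$. So its local image is a manifold, and its fiber contains a curve through $p$ with velocity $u\ne0$.

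The conormal space of the image consists of the real stresses orthogonal to all the $\chi_j$. It is the same at every point of this curve, and it has codimension less than $k$ among the real stresses. For each $s$ in it, differentiating (1) along the curve gives $\Omega_{ff}(p,s)u=0$. Both $\Delta(p,\cdot)$ and $\Delta(\bar p,\cdot)$ therefore vanish on its complex span. ∎

### C. Proof of Lemma 4

The map $\pi$ is dominant. Let $B$ be the normalization of $\mathbb P^h$ in the algebraic closure of $\mathbb C(\mathbb P^h)$ inside $\mathbb C(\Lambda)$. Since $\Lambda$ is normal, $\pi$ factors as
$$\Lambda\xrightarrow{\ \varphi\ }B\xrightarrow{\ g\ }\mathbb P^h,$$
where $g$ is finite and the general fiber of $\varphi$ is irreducible. It suffices to prove $\deg g=1$.

Through each point of $\ell$ there is a local holomorphic section of $\pi$. Composing it with $\varphi$ gives a local section of $g$. The normal variety $B$ is locally analytically irreducible of dimension $h$, so this section fills a neighborhood in $B$. Hence $g$ is a local biholomorphism along $\varphi(\ell)$.

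The map $g$ is also injective on the compact curve $\varphi(\ell)$. It therefore has a holomorphic section over a neighborhood of the line $\pi(\ell)$. For every nearby line $\ell'$, the preimage $g^{-1}(\ell')$ then has a component of degree one over $\ell'$.

Bertini's theorem says that, under a dominant morphism from an irreducible variety to projective space, the preimage of a general line is irreducible [15, Theorem 3.3.1]. So this component is all of $g^{-1}(\ell')$ for general $\ell'$, and $\deg g=1$. ∎

### D. Proof of Theorem 2

Use the weights $s_g$ of the non-reference edges as coordinates on $\mathbb C^m$. For an anchor forest $F$ and $e\in F$, let $\varepsilon_e$ be the position of the child end of $e$ minus that of its parent end. Then $(x_a,\varepsilon)$ are linear coordinates on $\mathbb C^n$, and
$$\Phi_s=\sum_{e\in F}s_e\log\varepsilon_e+\Psi_s .$$
Every edge outside $F$ joins different trees, so $\Psi_s$ is holomorphic near $\varepsilon=0$. Equations (1) become
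$$s_e+\varepsilon_e\sum_gM_{eg}\,s_g=0\quad(e\in F),\qquad \sum_gM_{eg}s_g=\frac{\partial\Psi_s}{\partial\varepsilon_e}. \tag{8}$$

The coefficient $M_{eg}$ vanishes identically unless $g\to e$. If $e$ lies in the tree of anchor $k$, then at $\varepsilon=0$,
$$M_{eg}=\kappa(\ell_e(g))-\kappa(\ell_e(g^*)),\qquad \kappa(l)=\frac1{x_k-x_l},\quad\kappa(0)=0. \tag{9}$$
By (G1), this value is nonzero for every arc.

*Redundancy.* Use $F_1$ for $x$ and $F_2$ for $y$. Then $S(x,y)$ is defined by the $2\nu$ equations (8) with $e\in F_1\cup F_2$. For small $\varepsilon$, they determine the forest weights from the spare weights, holomorphically in $\varepsilon$. In particular, $\mathcal T$ is rigid.

If $\mathcal T$ is not 1-redundant, a nonzero constant form $\sum_gc_gs_g$ vanishes on all these solutions. By continuity it also vanishes when some $\varepsilon_e$ are zero. Taking $\varepsilon=0$ shows that $c_g=0$ for all spare edges.

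Using (G2), choose a shortest path $g_0\to g_1\to\dots\to g_h$ from a spare edge to an edge with $c_{g_h}\neq0$. Set $s_{g_0}=1$ and all other spare weights to zero. Set $\varepsilon_{g_1}=\dots=\varepsilon_{g_h}=\tau$ and all other $\varepsilon_e$ to zero.

By (8), all non-reference weights off the path vanish. The path has no forward shortcuts, so iterating (8) gives
$$s_{g_h}=(-\tau)^h\prod_{j=1}^hM_{g_jg_{j-1}}\big|_{\varepsilon=0}+O(\tau^{h+1}).$$
By minimality, $\sum_gc_gs_g=c_{g_h}s_{g_h}$. This is nonzero for small $\tau\ne0$, a contradiction.

*Observability.* Use only $F_1$, and fix generic anchors. Let $\sigma$ collect the weights of the non-reference edges outside $F_1$. For $e\in F_1$, put
$$f_e(\sigma)=\sum_{g\notin F_1}M_{eg}\big|_{\varepsilon=0}\,\sigma_g .$$
By (G1) and (G3), these linear forms have distinct nonempty supports, so no two are proportional.

By (9), the coefficients of two arcs of different types into $e$ have a ratio that is a nonconstant function of $x_a$. Hence, for each $e$, some anchor derivative of $f_e$ is not a multiple of $f_e$.

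Choose a general two-dimensional subspace $\Pi_0$ of the $\sigma$-space. At each nonzero $\sigma\in\Pi_0$, at most one $f_e$ vanishes, and that $f_e$ has a nonzero anchor derivative. Therefore
$$\begin{bmatrix}\operatorname{diag}\big(f_e(\sigma)\big)\\ \big(\partial f_e(\sigma)/\partial x_k\big)_{k\in\mathcal A,\ e\in F_1}\end{bmatrix} \tag{10}$$
has rank $\nu$ on $\Pi_0\setminus\{0\}$.

Now set $\varepsilon_e=\tau$ for all $e\in F_1$. For small $\tau\neq0$, equations (8) are independent. They extend each $\sigma$ linearly to a stress $s\in N(x)$ with $s_e=-\tau f_e(\sigma)+O(\tau^2)$.

Take the $\varepsilon$-columns of the Hessian of $\Phi_s$ in the coordinates $(x_a,\varepsilon)$, and multiply the $\varepsilon$-rows by $\tau$. As $\tau\to0$, this matrix converges to (10), uniformly on the unit sphere of $\Pi_0$. It therefore has rank $\nu$ for small $\tau$ and all nonzero $\sigma\in\Pi_0$. The $\varepsilon$-directions span exactly the follower directions, so (4) holds. ∎

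### E. Proof of Lemma 5

Let $p$ be generic. For a triple $\alpha=(i,j,k)$, consider the linear form
$$\lambda_\alpha(z_\alpha)=(u_k-u_j)-z_\alpha(u_i-u_j)$$
in $u\in\mathbb C^n$. At $z=\rho(p)$, these forms vanish on $p$ and on constant vectors. As there are two anchors, they have the same dependent subsets as the rows of $C(p)$.

Let $J$ be a minimal dependent subset. For nonempty $J'\subsetneq J$, the forms indexed by $J'$ are independent and vanish at $u=p$, whereas the edge forms $u_i-u_j$ do not vanish there. So the edge forms of $J'$ have rank at least $|J'|+1$. It follows that the edge forms of every $J'\subseteq J$ have rank at least $|J'|$. By Rado's theorem on independent transversals [16], we can choose one side of each triple in $J$ so that the chosen edge forms are independent.

Consequently, some maximal minor of the matrix with rows $\lambda_\alpha(z_\alpha)$, $\alpha\in J$, is a nonzero polynomial in $z$. It vanishes on $Z$ and has degree at most one in each variable. Its coefficients are, up to sign, minors of an incidence matrix, so they lie in $\{0,\pm1\}$.

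The irreducible factors of this polynomial involve disjoint sets of variables. Hence, within each factor, all nonzero coefficients have the same modulus. Let $f=\sum_wf_wz^w$ be a factor that vanishes on $Z$.

The projection of $Z$ to the coordinates in $J$ has dimension $|J|-1$, so its closure is $\{f=0\}$. By the assumed invariance, $f(cz)$ or $f(c/z)$ is a Laurent monomial multiple of $f(z)$. Comparing moduli of coefficients shows that $w^\top\log c$ is the same for all exponents $w$ of $f$.

At $z=\rho(p)$, the logarithmic gradient $\sum_wf_wz^w\,w$ is a nonzero element of $N(p)$ supported on $J$. Its product with $\log c$ is a multiple of $f(z)=0$. As $J$ varies, these vectors span $N(p)$. So $\log c$ lies in the column space of $C(p)$. Being real, it also lies in the column space of $C(\bar p)$. Rigidity gives $\log c=0$. ∎

### F. Proof of Proposition 1

The classes are the stars of the cameras. Reciprocity would give a configuration $x'$ with $x'_v-x'_k=\lambda_k/(x_v-x_k)$ and $\lambda_k\ne0$, for all cameras $k$ and beacons $v$. The matrix on the left has rank at most two. The matrix on the right is a scaled Cauchy matrix of rank at least three. So neither network is reciprocal.

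*Ambiguity in (i).* Put all beacons inside the camera triangle. Replacing them by their isogonal conjugates reflects every ray in the angle bisector at its camera, so it negates every measured angle. Reflecting the whole configuration in the line through the anchors restores the angles and moves the third camera.

*Redundancy in (i).* Consider a velocity $u$, zero at the anchors, that changes the angles at rate $\eta\chi_D$. The edge $kv$ then rotates at rate $\theta_k+\eta1_D(kv)$ for some numbers $\theta_k$. Let $\beta_1,\beta_2,\beta_3$ be barycentric coordinates for the camera triangle. Eliminating $u_v$ gives
$$\sum_{k=1}^3\beta_k(p_v)\Big[\big(\theta_k+\eta1_D(kv)\big)|p_v-p_k|^2+\det(p_v-p_k,\,u_k)\Big]=0 .$$
Write this as $\phi(p_v)+\eta\phi_v(p_v)=0$. Both $\phi$ and $\phi_v$ lie in the span of five real polynomials in a point $z$ of the plane: the three functions $\beta_k(z)|z-p_k|^2$ and the two components of $\beta_3(z)(z-p_3)$.

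These five polynomials are independent. In a relation among them, the cubic terms force the first three coefficients to be equal. The sum of the first three polynomials defines the circumcircle, so it is not divisible by $\beta_3$.

If $\eta=0$, then $\phi$ vanishes at five generic points. So $\phi=0$ and $u=0$, which proves rigidity. If $\eta=1$, then for each $v$ the polynomial $\phi$ is determined by five other beacons. Genericity of $p_v$ then forces $\phi=-\phi_v$. Hence all $\phi_v$ coincide, $D$ is a union of classes, and $\chi_D=0$.

*Irreducibility in (i).* Place the cameras at $0,1,t$. Put
$$g_v=\frac{s_{2v}}{x_v-1},\qquad w_v=\frac{s_{3v}}{(x_v-t)^2},\qquad G_v=g_v+t(x_v-1)w_v .$$
Equilibrium at the beacons determines the weights $s_{1v}$. The remaining equations of $N(x)$, including the class sums, say that $(g_v)$ and $((x_v-t)w_v)$ are each orthogonal to $(1)_v$ and $(x_v)_v$. So $G$ ranges over the hyperplane $\sum_vG_v(x_v-t)=0$. For fixed $G$, the vector $w$ ranges over an affine subspace of codimension three in $\mathbb C^b$.

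The diagonal entry of $\Omega_{ff}$ at beacon $v$ is $G_v/(x_v(x_v-1))$. Up to a nonzero constant,
$$\Delta=\Big(\prod_vG_v\Big)\Big(\sum_vw_v-\sum_v\frac{x_v(x_v-1)w_v^2}{G_v}\Big).$$
When all $G_v\neq0$, the quadratic part in $w$ has rank at least $b-6\ge3$ on that affine subspace, so $\Delta$ is irreducible there. In any factorization of $\Delta$, one factor must therefore depend only on $G$ and be a product of some $G_v$. But on $G_v=0$, the polynomial $\Delta$ is a nonzero multiple of $w_v^2\prod_{v'\ne v}G_{v'}$. Hence $\Delta$ is irreducible.

*Redundancy in (ii).* Suppose $u$ changes the angles at rate $\eta_1\chi_{D_1}+\eta_2\chi_{D_2}$. For $b>1024$, some five beacons have identical membership patterns in $D_1$ and $D_2$. These beacons and the cameras feel no offset. Part (i) shows that these beacons and the first three cameras have zero velocity. The fourth camera is then fixed by its angles to the five beacons.

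The four rotation rates at any other beacon consequently lie in a rational subspace of $\mathbb R^4$ of dimension at most two. The rates produced by moving that beacon form a generic plane, which meets this subspace only in zero. Thus $u=0$, and independence of the offsets gives $\eta_1=\eta_2=0$.

*Irreducibility in (ii).* Let $N$ and $\Delta$ refer to three cameras, and $N'$ and $\Delta'$ to four. Split $N'=N\oplus W$, where $W$ is identified with the balanced weights on the star of the fourth camera. Let $g$ be the vector of Laplacian weights on this star, and put $H=\sum_vg_v$. The form $H$ is nonzero on $W$, and $\dim W\ge2$. With $\Omega_0$ the block of the old followers,
$$\Delta'=H\det\Omega_0-g^\top\operatorname{adj}(\Omega_0)\,g .$$

The part of lowest degree in the $W$-variables is $H\Delta$. Since $\Delta$ is irreducible, a nontrivial factorization of $\Delta'$ would have $H$ as a factor. Choose $g\ne0$ with $H=0$. The second-order terms then give $g^\top\operatorname{adj}(\Omega_0)g=0$ on $N$.

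On $\{\Delta=0\}$ the adjugate is symmetric of rank at most one, so $\operatorname{adj}(\Omega_0)g=0$ there. The entries of this vector have degree less than $\deg\Delta$, so they vanish on all of $N$. This forces $g=0$, a contradiction. ∎
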